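# The Number of Output Sets Needed to Prescribe the Drift of a Self-Adaptive Tseng Method for Unconstrained Split Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Tseng method of Alakoya and Mewomo for split variational inequalities with multiple output sets gives each output its own self-adaptive step size. We ask how many outputs it takes before the drift of the method, that is, its direction for small steps, can be prescribed at will. We consider consistent unconstrained problems with input space $\mathbb R^d$, $d\ge2$, and a solution at the origin. Every Lipschitz field $F$ with $\langle Fx,x\rangle\ge\mu\|x\|^2$ for some $\mu>0$ is the drift of a convex minimization problem with $m$ objectives if and only if $m\ge2d$. For pseudomonotone operators whose pullbacks to $\mathbb R^d$ have a positive definite derivative at the solution, the exact threshold is $\kappa(d)+1$, where $\kappa(d)$ is the least number of skew-symmetric matrices whose values at each $x\ne0$ span $x^\perp$. The same threshold holds for Lipschitz fields with $\langle Fx,x\rangle\equiv0$, without the derivative assumption. It equals $8$ in $\mathbb R^8$, $16$ in $\mathbb R^9$, and $2d-O(\log d)$ in general.

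**Keywords:** split variational inequalities; multiple output sets; self-adaptive step size; pseudomonotone operators; convex Darboux theorem; nonsingular bilinear maps

**MSC:** 47H05; 47J25; 65K15; 90C25; 57R42

## 1. Introduction

For a closed convex subset $C$ of a real Hilbert space $H$ and an operator $A:H\to H$, write $VI(C,A)$ for the set of points $p\in C$ with $\langle Ap,x-p\rangle\ge0$ for all $x\in C$. Censor, Gibali and Reich [1] coupled two such problems through a linear map. Reich, Tuyen and Ha [2] studied feasibility problems with several linear maps. Alakoya and Mewomo [3] combined these models in the *split variational inequality problem with multiple output sets* (SVIPMOS):

$$\text{find } p\in VI(C,A)\ \text{ such that }\ T_ip\in VI(C_i,A_i),\quad i=1,\dots,N. \tag{1}$$

Here $T_i:H\to H_i$ are bounded linear operators and the cost operators are pseudomonotone.

The method of [3] performs a Tseng step [4] in each output space and returns the result to $H$ with a step size of the type introduced in [5]. In contrast to [2], each output has its own step size. With a common step size, monotone operators combine into a multiple of a monotone operator, and convex gradients into a multiple of a convex gradient. With separate step sizes, the weights vary with the current point, and the only evident restriction on the combined field $F$ is Minty's inequality $\langle Fx,x-p\rangle\ge0$. This suggests the following question.

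> *How many outputs are needed before Minty's inequality is essentially the only restriction on the direction of the method?*

The closest earlier results come from economics. By the theorem of Sonnenschein, Mantel and Debreu [6–8], aggregate excess demand is essentially arbitrary once there are as many consumers as goods. Ekeland and Nirenberg [9] and Bryant [10] characterized the 1-forms of constant Pfaff rank that are locally positive combinations of the minimal number of differentials of strictly convex functions. Those theorems work near a point where the form is nonzero. None of these results requires the summands to have a common zero, which is what the consistency of (1) imposes.

We show that a common zero changes the count. For unconstrained problems on $\mathbb R^d$, our results are as follows.

- Exactly $2d$ convex objectives are needed to produce every Lipschitz field satisfying the strong form of Minty's inequality. With fewer, one such field cannot even be approximated.
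- For pseudomonotone operators that are regular at the solution, the exact number is $\kappa(d)+1$, where $\kappa(d)$ is the least target dimension of a generalized cross product on $\mathbb R^d$. The same number is exact, without regularity, for Lipschitz fields tangent to the spheres around the solution.
- Without regularity, $d$ operators produce all fields of the first kind if and only if $d\in\{2,4,8\}$.
- With $\kappa(d)+1$ strongly monotone operators, the actual iterates of the method can be made to coincide with a small-step forward iteration for any field of the first kind.

As far as we know, these counts are new. Our constructions use Debreu's device [8] of making coefficients positive by adding a positive combination that vanishes, or nearly does. Nonsingular maps and immersions of projective spaces enter in a way that recalls their role in motion planning [11]. We do not use the convergence theorem of [3].

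Section 2 collects the tools. Section 3 states the results, and Section 4 proves them. Applications and examples follow in Sections 5 and 6, and Section 7 records what remains open.

## 2. Preliminaries

Throughout, $d\ge2$, $\hat x=x/\|x\|$, $s_+=\max\{s,0\}$ and $s_-=\max\{-s,0\}$.

**Definition 1.** An operator $A$ is *pseudomonotone* if $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge0$.

**Definition 2.** A Lipschitz map $F:\mathbb R^d\to\mathbb R^d$ with $F0=0$ is

(i) *dissipative* if $\langle Fx,x\rangle\ge\mu\|x\|^2$ for some $\mu>0$ and all $x$;

(ii) *conservative* if $\langle Fx,x\rangle=0$ for all $x$.

The inequality in (i) is also known as quasi-strong monotonicity [12]. Neither kind of field has to be pseudomonotone.

**Lemma 1** ([13]). *If $B$ and $-B$ are pseudomonotone on $\mathbb R^d$, then $Bx=\gamma(x)(Jx+q)$ for a positive function $\gamma$, a skew-symmetric matrix $J$ and a vector $q$.*

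**Lemma 2** ([14], Theorem 2.4). *Let $E$ be a subset of a Hilbert space $X$. Suppose that $f:E\to\mathbb R$ and $G:E\to X$ satisfy, for some $M>0$,*

$$f(x)\ge f(y)+\langle G(y),x-y\rangle+\tfrac1{2M}\|G(x)-G(y)\|^2,\qquad x,y\in E.$$

*Then there is a convex function $g$ on $X$ with $M$-Lipschitz gradient such that $g=f$ and $\nabla g=G$ on $E$.*

**Definition 3.** $\kappa(d)$ is the least $k$ for which there are skew-symmetric $d\times d$ matrices $J_1,\dots,J_k$ such that $J_1x,\dots,J_kx$ span $x^\perp$ for every $x\ne0$.

Equivalently, the alternating bilinear map $\beta(x,y)=(\langle J_ix,y\rangle)_{i\le k}$ vanishes only on linearly dependent pairs. The next lemma assembles classical facts.

**Lemma 3.** *The function $\kappa$ is nondecreasing, and:*

(i) *$d-1\le\kappa(d)\le2d-3$, and $\kappa(d)\le2d-5$ for even $d\ge4$;*

(ii) *$\kappa(d)=d-1$ for $d=2,4,8$;*

(iii) *$\kappa(d)+1\ge2^{\lceil\log_2d\rceil}$;*

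(iv) *$\kappa(d)=2d-O(\log d)$.*

*In particular, $\kappa(d)+1=2^{s+1}$ for $d=2^s+1$ and $d=2^s+2$, $s\ge1$.*

**Proof.** Monotonicity follows by restricting $\beta$ to a subspace.

(i) The lower bound is clear. Identify $\mathbb R^d$ with the real polynomials of degree less than $d$. The Wronskian $pq'-p'q$ has degree at most $2d-4$ and vanishes only on dependent pairs. For even $d$, use complex polynomials of degree less than $d/2$. Their Wronskian has $2d-6$ real coordinates. Adding the imaginary part of the Hermitian product gives a map that vanishes only on $\mathbb R$-dependent pairs.

(ii) Use left multiplication by the imaginary units of the complex numbers, quaternions and octonions.

(iii) The bilinear map $(\langle x,y\rangle,\beta(x,y))$ into $\mathbb R^{\kappa(d)+1}$ is nonzero whenever $x,y\ne0$. By Hopf's theorem [15], such a map $\mathbb R^r\times\mathbb R^r\to\mathbb R^n$ forces $\binom nj$ to be even for $n-r<j<r$. This fails for $r=2^s+1$, $n=2^{s+1}-1$ and $j=2^s$. Take $s=\lceil\log_2d\rceil-1$.

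(iv) The fields $J_ix$ descend to $\mathbb{RP}^{d-1}$ and span its tangent bundle. That bundle therefore embeds in a trivial bundle of rank $\kappa(d)$, and Hirsch's theorem [16] gives an immersion of $\mathbb{RP}^{d-1}$ in $\mathbb R^{\kappa(d)+1}$.

Davis [17] proved that $\mathbb{RP}^{2(n+\alpha(n)-1)}$ does not immerse in $\mathbb R^{4n-2\alpha(n)}$, where $\alpha(n)$ is the number of ones in the binary expansion of $n$. For large $d$, take $\ell=\lceil\log_2d\rceil$ and $n=\lfloor d/2\rfloor-\ell$. Then $\alpha(n)\le\ell$ and $2(n+\alpha(n)-1)\le d-1$. Hence $\kappa(d)+1>2d-2-6\ell$. □

To keep track of Lipschitz continuity at the origin, let $\mathcal R$ be the set of bounded functions $k:\mathbb R^d\setminus\{0\}\to\mathbb R$ such that $\|x\|\,|k(x)-k(y)|\le C\|x-y\|$ for some $C$ and all $x,y\ne0$.

**Lemma 4.** (i) *$k\in\mathcal R$ if and only if $x\mapsto\|x\|k(x)$, extended by $0$ at the origin, is Lipschitz.*

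(ii) *If $k_1,\dots,k_n\in\mathcal R$ and $\Phi$ is Lipschitz on the range of $(k_1,\dots,k_n)$, then $\Phi(k_1,\dots,k_n)\in\mathcal R$.*

**Proof.** Part (i) follows from the identity

$$\|x\|k(x)-\|y\|k(y)=\|x\|(k(x)-k(y))+(\|x\|-\|y\|)k(y).$$

Part (ii) is immediate from the definition. □

In particular, the coordinates of $\hat x$ belong to $\mathcal R$. So do those of $Fx/\|x\|$ when $F$ is Lipschitz and $F0=0$.

## 3. Main Results

We consider (1) with $H=\mathbb R^d$ and with all feasible sets equal to the whole spaces. We assume that a solution exists and place it at the origin. The operator on the input space, if it is nonzero, is counted among the others, with $T_i=I$.

**Definition 4.** An *$m$-system* is a family $(T_i,A_i)_{i=1}^m$, where $T_i:\mathbb R^d\to H_i$ is linear and $A_i$ is a continuous pseudomonotone operator on the real Hilbert space $H_i$ with $A_i0=0$. Put $B_i=T_i^*A_iT_i$. The system is

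(i) *convex* if each $A_i$ is the gradient of a convex function $g_i$;

(ii) *regular* if each $B_i$ is differentiable at $0$ and $\langle B_i'(0)x,x\rangle>0$ for $x\ne0$.

For a linear map $T$, define

$$\Pi_T(r)=\frac{\|r\|^2}{\|T^*r\|^2}\,T^*r\quad\text{if }T^*r\neq0,\qquad \Pi_T(r)=0\quad\text{otherwise}.$$

In the unconstrained case, the Tseng point of [3, Algorithm 1] is $u_{n,i}=T_iw_n-\lambda_{n,i}A_iy_{n,i}$. Take constant weights $\delta_i$ and set the auxiliary sequences $c_{n,i},\phi_{n,i}$ of [3] to zero. Steps 3–6 of that algorithm then read

$$\begin{aligned}
y_{n,i}&=T_iw_n-\lambda_{n,i}A_iT_iw_n,\\
x_{n+1}&=w_n-(1-\xi_n)\sum_{i=1}^m\delta_i\phi_i\lambda_{n,i}\,\Pi_{T_i}(A_iy_{n,i}),\\
\lambda_{n+1,i}&=\min\Big\{\frac{c_i\|T_iw_n-y_{n,i}\|}{\|A_iT_iw_n-A_iy_{n,i}\|},\ \lambda_{n,i}+\rho_{n,i}\Big\}.
\end{aligned} \tag{2}$$

Here $w_n$ is the anchored inertial extrapolation of $x_n$, and $\delta_i,\phi_i,c_i,\xi_n\in(0,1)$. A quotient with zero denominator is read as $+\infty$.

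Put $\lambda_{n,i}=t\lambda_i$, divide the sum in (2) by $t$, and let $t\to0$. The limit is $\sum_i\delta_i\phi_i\lambda_i\Pi_{T_i}(A_iT_iw_n)$, provided that for each $i$ either $B_iw_n\ne0$ or $T_i=I$. Since $\Pi_T$ is positively homogeneous, the constants can be absorbed into $A_i$.

**Definition 5.** The *drift* of an $m$-system is $Dx=\sum_{i=1}^m\Pi_{T_i}(A_iT_ix)$.

Each $B_i$ is continuous and pseudomonotone and vanishes at $0$. Therefore

$$Dx=\sum_{i=1}^m\omega_i(x)B_ix,\qquad \omega_i(x)>0,\qquad \langle B_ix,x\rangle\ge0. \tag{3}$$

One family of fields gives all our lower bounds. Let $E_{jl}=e_le_j^{\top}-e_je_l^{\top}$ for $j<l$. Fix a smooth map $W$ from $(0,\infty)$ to the skew-symmetric matrices that satisfies $W(2r)=W(r)$ and takes every value $\pm E_{jl}$. Put

$$F_\mu x=\mu x+W(\|x\|)x,\qquad F_\mu0=0. \tag{4}$$

Since $W(r)$ and $rW'(r)$ are bounded, $F_\mu$ is Lipschitz. It is dissipative for $\mu>0$ and conservative for $\mu=0$.

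**Theorem 1.** *Every dissipative field on $\mathbb R^d$ is the drift of a convex $m$-system if and only if $m\ge2d$. More precisely:*

(a) *If $m\ge2d$, one can take $H_i=\mathbb R^{d+1}$, $T_ix=(x,0)$, and objectives $g_i$ with Lipschitz gradients.*

(b) *If $m<2d$, no convex $m$-system has a drift satisfying $\|Dz-F_0z\|\le\|z\|/(4md)$ for all $1\le\|z\|\le2$.*

**Theorem 2.** *The following statements hold on $\mathbb R^d$.*

(a) *Every dissipative field is the drift of a regular $m$-system if and only if $m\ge\kappa(d)+1$.*

(b) *Every conservative field is the drift of an $m$-system if and only if $m\ge\kappa(d)+1$.*

(c) *Let $m\le d$. Every dissipative field is the drift of an $m$-system if and only if $m=d\in\{2,4,8\}$.*

*In all the positive statements, the operators $A_i$ can be chosen Lipschitz.*

**Theorem 3.** *Let $F$ be dissipative and $m=\kappa(d)+1$. Fix $\delta_i,\phi_i,c_i\in(0,1)$ and $\lambda_{1,i}>0$, and let $\rho_{n,i}=0$. For every sufficiently small $t>0$, there are strongly monotone Lipschitz operators $A_1,\dots,A_m$ on $\mathbb R^{d+1}$, vanishing at $0$, such that (2) with $T_ix=(x,0)$ gives*

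$$x_{n+1}=w_n-(1-\xi_n)\,t\,Fw_n$$

*for all $n$ and all starting points.*

**Remark 1.** The lower bounds use only the representation (3). They therefore hold for every rule that assigns positive weights to the outputs, continuous or not. The upper bounds use the particular rule of [3], with cost operators that depend on $F$.

**Remark 2.** Replacing $(T_i,A_i)$ by two copies of $(T_i,A_i/2)$ preserves the drift, convexity and regularity. It is therefore enough to prove the positive statements for the smallest $m$.

## 4. Analysis of the Drift

We begin with four lemmas for the lower bounds. The first turns the oscillation of $F_0$ along rays into a condition on the operators at every point of a sphere.

**Lemma 5.** *Let $r>0$ and $\tau=1/(2m)$. Suppose that the drift of an $m$-system satisfies $\|Dz-F_0z\|\le\|z\|/(4md)$ for $r\le\|z\|\le2r$. Then for every orthonormal pair $x,v$ there is an index $i$ with*

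$$\langle B_i(rx),x+\tau v\rangle<0. \tag{5}$$

**Proof.** Put $h=x+\tau v$ and suppose that $\langle B_i(rx),h\rangle\ge0$ for all $i$. By pseudomonotonicity, $\langle B_iz,h\rangle\ge0$ at every point $z=rx+sh$, $s\ge0$. By (3), $\langle Dz,h\rangle\ge0$ on this ray.

Since $\sum_{j<l}\langle E_{jl}x,v\rangle^2=1$, some $E\in\{\pm E_{jl}\}$ satisfies $\langle Ex,v\rangle<-\sqrt2/d$. Along the ray, $\|z\|$ takes every value in $[r,2r]$. Choose $z$ on the ray with $r\le\|z\|\le2r$ and $W(\|z\|)=E$. By skew-symmetry,

$$\langle F_0z,h\rangle=r\tau\langle Ex,v\rangle<-\frac{\sqrt2\,r\tau}{d}.$$

On the other hand,

$$|\langle Dz-F_0z,h\rangle|\le\frac{\tau}{2d}\cdot2r\cdot\sqrt2=\frac{\sqrt2\,r\tau}{d}.$$

Thus $\langle Dz,h\rangle<0$, a contradiction. □

The next lemma is the source of the factor $2$ in Theorem 1. The choice of signs in its proof is Bang's argument for the plank problem [18].

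**Lemma 6.** *Let $f_1,\dots,f_m$ be differentiable convex functions on a nonzero Euclidean space. There is a unit vector $x$ such that, for each $i$, at least one of the points $y\in\{x,-x\}$ satisfies*

$$\langle\nabla f_i(y),y\rangle\ge\tfrac1m\|\nabla f_i(y)\|. \tag{6}$$

**Proof.** Let $U_i$ be the set of unit vectors at which (6) fails. Let $z_i$ maximize $f_i$ on the closed ball of radius $1/m$ centered at $0$.

If $y\in U_i$, this ball contains a point $y'$ with $\langle\nabla f_i(y),y'-y\rangle>0$. By convexity,

$$f_i(z_i)\ge f_i(y')>f_i(y)\ge f_i(z_i)+\langle\nabla f_i(z_i),y-z_i\rangle.$$

Hence $\nabla f_i(z_i)\ne0$, and its unit direction $a_i$ satisfies

$$\langle a_i,y\rangle<\langle a_i,z_i\rangle\le1/m\qquad\text{for all }y\in U_i.$$

If $U_i$ is empty, let $a_i$ be any unit vector.

Choose signs $\epsilon_i$ that maximize the norm of $q=\sum_i\epsilon_ia_i$. The inequality $\|q-2\epsilon_ia_i\|\le\|q\|$ gives $\epsilon_i\langle a_i,q\rangle\ge1$. Also $0<\|q\|\le m$. For $x=\hat q$ we obtain $\langle a_i,\epsilon_ix\rangle\ge1/m$, so $\epsilon_ix\notin U_i$. □

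**Lemma 7.** *Let $J_1,\dots,J_m$ be skew-symmetric. Suppose that for every orthonormal pair $x,v$ some $\langle J_ix,v\rangle$ is negative. Then $m\ge\kappa(d)+1$.*

**Proof.** Let $x$ be a unit vector. Suppose that a unit vector $v\perp x$ is orthogonal to all $(J_i-J_m)x$. Then the numbers $\langle J_ix,v\rangle$ are all equal, so the hypothesis fails for $v$ or for $-v$. Hence the $m-1$ vectors $(J_i-J_m)x$, $i<m$, span $x^\perp$. □

**Lemma 8.** *Let $B$ be pseudomonotone on $\mathbb R^d$, with $B0=0$ and $\langle Bx,x\rangle\equiv0$. Then $Bx=\gamma(x)Jx$, where $\gamma>0$ and $J$ is skew-symmetric.*

**Proof.** Here pseudomonotonicity says that $\langle Bx,y\rangle\ge0$ implies $\langle By,x\rangle\le0$.

Fix an oriented plane through $0$. For $z,z'$ in this plane with $z\ne0$, we can write $\langle Bz,z'\rangle=b(z)\det(z,z')$. If $\det(z,z')>0$, applying pseudomonotonicity in both orders gives

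$$b(z)\ge0\ \Rightarrow\ b(z')\ge0,\qquad b(z')\le0\ \Rightarrow\ b(z)\le0.$$

That is, $\operatorname{sgn}b(z)\le\operatorname{sgn}b(z')$. Any nonzero vector of the plane can be reached from any other by a finite chain with positive successive determinants. Hence $\operatorname{sgn}b$ is constant.

It follows that $\langle Bx,y\rangle$ and $-\langle By,x\rangle$ have the same sign for independent $x,y$. Both vanish for dependent $x,y$. Thus $-B$ is pseudomonotone and Lemma 1 applies. Finally, $B0=0$ gives $q=0$. □

We turn to the constructions. From now on, $T:\mathbb R^d\to\mathbb R^{d+1}$ is the inclusion $Tx=(x,0)$, so that

$$\Pi_T(b,s)=\Big(1+\frac{s^2}{\|b\|^2}\Big)b,\qquad b\ne0. \tag{7}$$

The extra coordinate will let us prescribe the weight of each output.

**Lemma 9.** *Let $F$ be dissipative and let $\mathcal A=\{\pm e_1,\dots,\pm e_d\}$. There are strongly convex functions $f_a$ with Lipschitz gradients and $\nabla f_a(0)=0$, and functions $\omega_a\in\mathcal R$ with $\omega_a\ge2$, such that*

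$$Fx=\sum_{a\in\mathcal A}\omega_a(x)\nabla f_a(x),\qquad x\ne0.$$

**Proof.** Put $\zeta=Fx/\|x\|$. There are $L,\mu>0$ with $\|\zeta\|\le L$ and $\langle\zeta,\hat x\rangle\ge\mu$. Set

$$K=\frac{L^2}{\mu},\qquad \varepsilon=\frac{\mu}{4\sqrt d\,(L+K)},\qquad s_a=\langle a,\hat x\rangle,\qquad b_a=a+\big(\varepsilon+(s_a)_-\big)\hat x.$$

*Step 1: $\zeta$ is a positive combination of the $b_a$.* Let $k_a=\langle\zeta-K\hat x,a\rangle_+$. Then

$$\sum_ak_aa=\zeta-K\hat x,\qquad \sum_ak_as_a=\langle\zeta,\hat x\rangle-K.$$

Using $s_-=s_+-s$, we obtain

$$\sum_ak_ab_a=\zeta-r\hat x,\qquad r=\langle\zeta,\hat x\rangle-\sum_ak_a(s_a)_+-\varepsilon\sum_ak_a.$$

Maximizing a quadratic in $s_a$ gives $k_a(s_a)_+\le\langle\zeta,a\rangle_+^2/(4K)$. Hence

$$\sum_ak_a(s_a)_+\le\frac{L^2}{4K}=\frac\mu4,\qquad \varepsilon\sum_ak_a=\varepsilon\|\zeta-K\hat x\|_1\le\frac\mu4.$$

So $r\ge\mu/2$. Since $\sum_ab_a=(2d\varepsilon+\|\hat x\|_1)\hat x$, we conclude that

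$$\zeta=\sum_a\nu_ab_a,\qquad \nu_a=k_a+\frac{r}{2d\varepsilon+\|\hat x\|_1}. \tag{8}$$

The functions $\nu_a$ are bounded away from zero, and they belong to $\mathcal R$ by Lemma 4.

*Step 2: $b_a$ is the direction of a convex gradient.* On $[-1,1]$, define

$$\varphi(s)=\begin{cases}e^{s/\varepsilon},&s\le0,\\ 1+s/\varepsilon,&s\ge0.\end{cases}$$

This function is convex, and $\varphi'$ is positive and Lipschitz. With $c_*=e^{-1/\varepsilon}$,

$$\varphi(s)\ge c_*,\qquad \varphi(s)-s\varphi'(s)=\varphi'(s)(\varepsilon+s_-)\ge c_*.$$

Put $q_a(x)=\|x\|\varphi(s_a)$ and $q_a(0)=0$. For $x\neq0$, differentiation gives $\nabla q_a=\varphi'(s_a)b_a$. Writing $\varphi$ as the maximum of its tangent lines, we also have

$$q_a(x)=\max_{|s|\le1}\Big\{\varphi'(s)\langle a,x\rangle+\big(\varphi(s)-s\varphi'(s)\big)\|x\|\Big\}.$$

Thus $q_a-c_*\|\cdot\|$ is convex and nonnegative.

The gradient of $q_a^2/2$ is $\|x\|\varphi(s_a)\varphi'(s_a)b_a$, which is Lipschitz by Lemma 4. Almost everywhere,

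$$\nabla^2(q_a^2/2)=\nabla q_a\nabla q_a^{\top}+q_a\nabla^2q_a\succeq\nabla q_a\nabla q_a^{\top}+c_*^2\,(I-\hat x\hat x^{\top}).$$

The last matrix depends continuously on $\hat x$ alone. It is positive definite, because $\langle\nabla q_a,\hat x\rangle=\varphi(s_a)>0$. By compactness of the sphere, $q_a^2/2$ is strongly convex.

*Step 3.* Put $f_a=\eta q_a^2/2$ and $\omega_a=\nu_a/(\eta\varphi(s_a)\varphi'(s_a))$. For small $\eta>0$, all $\omega_a$ are at least $2$, and (8) is the required identity. □

**Lemma 10.** *Let $m=\kappa(d)+1$. There are skew-symmetric matrices $J_1,\dots,J_m$ with sum zero that have the following property. For every Lipschitz $F$ with $F0=0$, there are $k_0,\dots,k_m\in\mathcal R$ such that, for $x\ne0$,*

$$Fx=k_0x+\sum_{i=1}^mk_iJ_ix,\qquad \sum_{i=1}^mk_i=0,\qquad k_0=\frac{\langle Fx,x\rangle}{\|x\|^2}.$$

**Proof.** Take $J_1,\dots,J_{m-1}$ from Definition 3 and put $J_m=-\sum_{i<m}J_i$. The matrix

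$$Q=\hat x\hat x^{\top}+\sum_{i=1}^m(J_i\hat x)(J_i\hat x)^{\top}$$

is positive definite and depends smoothly on $\hat x$. With $p=Q^{-1}Fx/\|x\|$, set $k_0=\langle\hat x,p\rangle$ and $k_i=\langle J_i\hat x,p\rangle$. These functions belong to $\mathcal R$ by Lemma 4.

The first identity is $Fx=\|x\|Qp$. The second follows from $\sum_iJ_i=0$. The third follows from the first by taking the inner product with $x$. □

**Lemma 11.** *Let $F$ be dissipative, $m=\kappa(d)+1$ and $\gamma_i\in(0,1]$. There are $t_0,\Lambda>0$ with the following property. For each $t\in[0,t_0]$, there are strongly monotone $\Lambda$-Lipschitz operators $\tilde A_i$ on $\mathbb R^{d+1}$ such that $\tilde A_i0=0$, each $T^*\tilde A_iT$ is linear, and*

$$\sum_{i=1}^m\gamma_i\,\Pi_T\big(\tilde A_i(Tw-t\tilde A_iTw)\big)=Fw,\qquad w\in\mathbb R^d. \tag{9}$$

**Proof.** In Lemma 10 we have $k_0\ge\mu>0$. Put

$$L_i=J_i+\varepsilon I,\qquad \nu_i=k_i+\frac{k_0}{m\varepsilon},$$

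with $\varepsilon>0$ so small that all $\nu_i\ge2$. Since $\sum_iJ_i=0$ and $\sum_{i\ge1}k_i=0$, we have $Fw=\sum_i\nu_i(w)L_iw$. Define

$$\psi_i(w)=\sqrt{\nu_i(w)/\gamma_i-1}\;\|L_iw\|,\qquad \psi_i(0)=0.$$

By Lemma 4, these functions have a common Lipschitz constant $\ell$. By (7),

$$\sum_i\gamma_i\Pi_T(L_iw,\psi_i(w))=Fw. \tag{10}$$

Put $K=1+16\ell^2/\varepsilon$. For small $t$, the implicit function theorem gives matrices $M_i$ with $M_i(I-tM_i)=L_i$ and $M_i\to L_i$ as $t\to0$. Choose $t_0$ so that, for $t\le t_0$,

$$\|M_i-L_i\|\le\varepsilon/2,\qquad tK\le1/4,\qquad \|R_i\|\le2,\quad\text{where }R_i=(I-tM_i)^{-1}.$$

Define

$$\sigma_i(z)=\sum_{n\ge0}(tK)^n\psi_i(R_i^{n+1}z),\qquad \tilde A_i(x,s)=(M_ix,\ \sigma_i(x)+Ks).$$

The series converges, and $\sigma_i$ is $4\ell$-Lipschitz with $\sigma_i(0)=0$. So the $\tilde A_i$ have a Lipschitz constant $\Lambda$ independent of $t$.

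Consider two points of $\mathbb R^{d+1}$ whose components in $\mathbb R^d$ and $\mathbb R$ lie at distances $\alpha$ and $\beta$. The inner product in the definition of monotonicity is at least

$$\tfrac\varepsilon2\alpha^2-4\ell\alpha\beta+K\beta^2\ge\tfrac\varepsilon4\alpha^2+\beta^2.$$

Thus $\tilde A_i$ is strongly monotone.

Finally, $\sigma_i(z)=\psi_i(R_iz)+tK\sigma_i(R_iz)$. Taking $z=(I-tM_i)w$, we get

$$\tilde A_i(Tw-t\tilde A_iTw)=\big(M_iz,\ \sigma_i(z)-tK\sigma_i(w)\big)=(L_iw,\psi_i(w)).$$

Now (9) follows from (10). □

**Proof of Theorem 1.** (a) Take $f_a$ and $\omega_a$ from Lemma 9. Put

$$G_a(x)=\Big(\nabla f_a(x),\ \sqrt{\omega_a(x)-1}\,\|\nabla f_a(x)\|\Big),\qquad G_a(0)=0.$$

By Lemma 4, $G_a$ is Lipschitz, say with constant $\ell$. If $f_a$ is $\alpha$-strongly convex, then

$$f_a(x)-f_a(y)-\langle G_a(y),Tx-Ty\rangle\ge\frac\alpha2\|x-y\|^2\ge\frac{\alpha}{2\ell^2}\|G_a(x)-G_a(y)\|^2.$$

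Apply Lemma 2 on the hyperplane $T\mathbb R^d$. It gives a convex function $g_a$ on $\mathbb R^{d+1}$ with Lipschitz gradient and $\nabla g_a(Tx)=G_a(x)$. In particular, $\nabla g_a(0)=0$. By (7),

$$\Pi_T(\nabla g_a(Tx))=\omega_a(x)\nabla f_a(x),\qquad x\ne0.$$

So the convex $2d$-system $(T,\nabla g_a)_{a\in\mathcal A}$ has drift $F$.

(b) Suppose that such a system exists, with $m\le2d-1$. Apply Lemma 6 to $f_i=g_i\circ T_i$, whose gradient is $B_i$. Each index violates (6) at no more than one of the points $\pm x$. Hence, at one of these points $y$, the set $\mathcal I$ of violating indices has at most $d-1$ elements.

Since $\dim y^\perp=d-1$, there is a unit vector $v\perp y$ with $\langle B_iy,v\rangle\ge0$ for all $i\in\mathcal I$. Indeed, choose $v$ orthogonal to all but one of these vectors and then choose its sign.

Let $\tau=1/(2m)$. For $i\in\mathcal I$, (3) gives $\langle B_iy,y+\tau v\rangle\ge0$. For $i\notin\mathcal I$, (6) gives

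$$\langle B_iy,y+\tau v\rangle\ge(1/m-\tau)\|B_iy\|\ge0.$$

This contradicts Lemma 5 with $r=1$. In particular, the dissipative field $F_{1/(4md)}$ is not the drift of a convex $m$-system. □

**Proof of Theorem 2.** Put $\tau=1/(2m)$ and $\mu=1/(4md)$.

(a) Sufficiency is Lemma 11 with $t=0$ and $\gamma_i=1$. That system is regular because $T^*\tilde A_iT$ is linear and strongly monotone.

For necessity, let a regular $m$-system have drift $F_\mu$. Write $B_i'(0)=S_i+J_i$, with $S_i$ symmetric positive definite and $J_i$ skew-symmetric. Lemma 5 applies for every $r>0$. Fix an orthonormal pair $x,v$. One index satisfies (5) along a sequence $r\to0$. Dividing by $r$ and passing to the limit, we find

$$\langle(S_i+J_i)x,\ x+\tau v\rangle\le0\quad\text{for some }i. \tag{11}$$

We verify the hypothesis of Lemma 7. Suppose, to the contrary, that an orthonormal pair $e,e'$ satisfies $\langle J_ie,e'\rangle\ge0$ for all $i$. Let $P$ be the orthogonal projection onto its span. Apply Lemma 6, on this plane, to the functions $\frac12\langle S_iy,y\rangle$. They are even, so we obtain a unit vector $x$ in the plane with

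$$\|PS_ix\|\le m\langle S_ix,x\rangle\quad\text{for all }i.$$

Complete $x$ to an orthonormal basis $x,v$ of the plane with the same orientation as $e,e'$. Then $\langle J_ix,v\rangle=\langle J_ie,e'\rangle\ge0$. Therefore, for every $i$,

$$\langle(S_i+J_i)x,\ x+\tau v\rangle\ge(1-m\tau)\langle S_ix,x\rangle>0.$$

This contradicts (11). Lemma 7 now gives $m\ge\kappa(d)+1$.

(b) If $F$ is conservative, then $k_0=0$ in Lemma 10. Take $T_i=I$ and $A_ix=(k_i(x)+K)J_ix$, where the constant $K$ makes every coefficient at least $1$. Each $A_i$ is Lipschitz by Lemma 4. It is pseudomonotone, being a positive multiple of a monotone operator. The drift is $\sum_iA_i=F$.

Conversely, let an $m$-system have drift $F_0$. By (3), $\langle B_ix,x\rangle\equiv0$ for every $i$. Lemma 8 gives $B_ix=\gamma_i(x)J_ix$ with $\gamma_i>0$. By Lemma 5, the matrices $J_i$ satisfy the hypothesis of Lemma 7.

(c) Sufficiency follows from (a) and Lemma 3(ii). For necessity, let an $m$-system have drift $F_\mu$. For a unit vector $x$, let $p_i(x)$ be the projection of $B_ix$ onto $x^\perp$. By Lemma 5 and (3), every unit vector $v\perp x$ satisfies $\langle p_i(x),v\rangle<0$ for some $i$.

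It follows that $p_1(x),\dots,p_{m-1}(x)$ span $x^\perp$. Otherwise we could choose $v$ orthogonal to all of them, with $\langle p_m(x),v\rangle\ge0$. Hence $m\ge d$. If $m=d$, these vectors form a continuous tangent frame on $S^{d-1}$. By the theorem of Bott–Milnor and Kervaire [19,20], such a frame exists only for $d\in\{2,4,8\}$. □

**Proof of Theorem 3.** Apply Lemma 11 with $\gamma_i=\delta_i\phi_i$ and $0<t\le\min\{t_0,\min_ic_i/\Lambda\}$. Set $A_i=(t/\lambda_{1,i})\tilde A_i$.

The quotient in the last line of (2) is at least $c_i\lambda_{1,i}/(t\Lambda)\ge\lambda_{1,i}$. So $\lambda_{n,i}=\lambda_{1,i}$ for all $n$. By (9), the sum in the second line of (2) equals $tFw_n$. □

## 5. Applications

### 5.1. Generalized Split Variational Inequality Problem

In the generalized problem of [3, Section 5.1], the linear maps form a chain, $T_i=S_iS_{i-1}\cdots S_1$. This restriction does not change the thresholds.

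**Corollary 1.** *Theorems 1–3 remain valid if the systems are required to have chain form.*

**Proof.** The lower bounds hold for arbitrary $T_i$. In each construction, all the $T_i$ coincide. Take $S_1=T_1$ and $S_i=I$ for $i\ge2$. □

### 5.2. Split Convex Minimization Problem with Multiple Output Sets

Theorem 1 determines when Minty's inequality is the only restriction on the drift of [3, Algorithm 3] that survives passage to limits.

**Corollary 2.** *Let $\mathcal D_m$ be the closure, under locally uniform convergence, of the continuous drifts of convex $m$-systems on $\mathbb R^d$. Then $\mathcal D_m$ is the set of all continuous fields satisfying $\langle Fx,x\rangle\ge0$ for all $x$ if and only if $m\ge2d$.*

**Proof.** Every element of $\mathcal D_m$ satisfies the inequality, by (3). If $m<2d$, then $F_0\notin\mathcal D_m$ by Theorem 1(b). For $m\ge2d$, it suffices to approximate a continuous $F$ satisfying the inequality by dissipative fields.

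The inequality and continuity imply $F0=0$. Given $R>2$ and $\mu>0$, choose $r\in(0,1)$ with $\|Fx\|\le\mu$ for $\|x\|\le2r$. Choose a smooth field $G$ within $\mu r/2$ of $F$ on the ball of radius $R+1$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ for $2r\le\|x\|\le R$ and supported in $r\le\|x\|\le R+1$.

The field $\chi G+\mu I$ is dissipative with constant $\mu/2$. It lies within $\mu(R+2)$ of $F$ on the ball of radius $R$. □

**Remark 3.** Suppose the functions $g_i\circ T_i$ are required to be $C^2$ near the solution, with positive definite Hessian there. Then no number of objectives produces every dissipative field. Indeed, the proof of Theorem 2(a) would apply with all $J_i=0$, and its conclusion that some $\langle J_ie,e'\rangle$ is negative would fail.

## 6. Examples

**Example 1.** Theorems 1 and 2 and Lemma 3 give the following exact thresholds.

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 17 | 18 |
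|---|---|---|---|---|---|---|---|---|---|---|---|
| Convex systems: $2d$ | 4 | 6 | 8 | 10 | 12 | 14 | 16 | 18 | 20 | 34 | 36 |
| Regular systems: $\kappa(d)+1$ | 2 | 4 | 4 | 8 | 8 | 8 | 8 | 16 | 16 | 32 | 32 |

**Example 2.** Let $J$ be the rotation of $\mathbb R^2$ by a right angle, and let $F=\mu I+J$ with $\mu>0$. By Theorem 1, $F$ is the drift of four convex objectives. The trajectory of $\dot x=-Fx$ starting at $x_0$ has length $\sqrt{1+\mu^{-2}}\,\|x_0\|$, which is unbounded as $\mu\to0$.

With a common step size, the trajectory would be a steepest descent curve of the convex function $\sum_ig_i\circ T_i$. Its length would then be at most an absolute constant times $\|x_0\|$, by the theorem of Manselli and Pucci [21].

**Example 3.** No finite number of outputs suffices when the input space is infinite dimensional. The reason is the classical local obstruction of demand theory (compare [22]).

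Fix a unit vector $e$. Let $\chi:[0,\infty)\to[0,1]$ be Lipschitz, equal to $1$ near $0$ and supported in $[0,1/4]$. The Lipschitz field

$$Fx=x-2\chi(\|x-e\|)(x-e)$$

satisfies $F0=0$ and $\langle Fx,x\rangle\ge\|x\|^2/3$.

Suppose that $F$ has the form (3). Choose a unit vector $v$ orthogonal to $e,B_1e,\dots,B_me$. Pseudomonotonicity gives $\langle F(e+sv),v\rangle\ge0$ for $s>0$. For small $s$, however, this quantity equals $-s$.

## 7. Conclusions

Separate self-adaptive step sizes can remove the gradient and monotone structure from the drift of a consistent unconstrained split problem. In $\mathbb R^d$, producing every dissipative field takes exactly $2d$ convex objectives, or exactly $\kappa(d)+1$ pseudomonotone operators that are regular at the solution. Producing every conservative field takes exactly $\kappa(d)+1$ continuous pseudomonotone operators.

One case is not fully settled here. For dissipative fields and pseudomonotone systems that need not be regular, Theorem 2 places the threshold between $d$ and $\kappa(d)+1$, and excludes $d$ unless $d\in\{2,4,8\}$. This determines it for $d=2,3,4,7,8$. We do not know whether it equals $\kappa(d)+1$ in every dimension.
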